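\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Bs}{Bs}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A fractional B\'ezout theorem for fiber products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many isolated points a fiber product of $k$ affine varieties in $n$ variables can have, given the variables, codimension and degree of each factor. Up to a constant depending only on $n$ and $k$, the answer is the largest of finitely many fractional edge cover bounds. It specializes to B\'ezout's number for square systems and to the Atserias--Grohe--Marx bound for database joins. It holds over every algebraically closed field, needs no smoothness or transversality, and extends to components of positive dimension. For smooth intersection points whose tangent spaces satisfy the Brascamp--Lieb dimension condition, we prove a B\'ezout inequality with the corresponding fractional exponents; this extends the joints theorem for varieties to arbitrary configurations of tangent spaces. Over $\C$, after each factor has been preprocessed separately, we obtain a homotopy method that reaches every isolated point and whose number of paths is worst-case optimal up to a polylogarithmic factor, for fixed $n$ and $k$.
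\end{abstract}

\maketitle

\section{Introduction}

A multiparameter eigenvalue problem (MEP) and a database query ask the same kind of question. There are parameters $\lambda_1,\dots,\lambda_n$ and several constraints, each of which is understood on its own, and one seeks the parameter values that satisfy all of them. In an MEP a constraint is the set on which a matrix drops rank. In a database it is a finite table.

Rodriguez, Du, You, and Lim \cite{RDYL} pointed out that both problems are fiber products, and used this to solve MEPs by homotopy. Their method tracks one path for each tuple of witness points of the factors, so the number of paths is the product of the degrees. That is the right number when the codimensions add up to $n$. For tables it is far too large: three tables of size $D$ on the pairs $(\lambda_1,\lambda_2)$, $(\lambda_1,\lambda_3)$, $(\lambda_2,\lambda_3)$ have at most $D^{3/2}$ common solutions. We find the right number for arbitrary codimensions, together with a homotopy that nearly attains it.

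We now define the problem formally. Let $\K$ be an algebraically closed field and $[n]=\{1,\dots,n\}$. Varieties are closed subsets of affine space and may be reducible. The degree of a variety is the sum of the degrees of its irreducible components.

\begin{definition}\label{def:fp}
A \emph{format} consists of sets $S_i\subseteq[n]$ and integers $1\le c_i\le |S_i|$ and $D_i\ge1$, for $i=1,\dots,k$. An \emph{instance} of it consists of varieties $V_i\subseteq\K^{S_i}$ of pure codimension $c_i$ and degree at most $D_i$. With $\pi_i\colon\K^n\to\K^{S_i}$ the coordinate projection, the \emph{fiber product} of the instance is
\[
V_1\Join\dots\Join V_k\coloneqq\pi_1^{-1}(V_1)\cap\dots\cap\pi_k^{-1}(V_k).
\]
\end{definition}

Our main result, Theorem~\ref{thm:main}, says that the worst instances of a format are, up to a constant depending on $n$ and $k$, those in which each $V_i$ is a finite grid times a coordinate subspace. Their size is computed by linear programming. Three kinds of earlier bounds are relevant.
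\begin{enumerate}[\upshape (i)]
\item The \emph{B\'ezout inequality} \cite{Fulton,Heintz} bounds the degree of the fiber product by $D_1\cdots D_k$. Heintz and Schnorr \cite{HS} showed that an intersection of varieties in one space has degree at most $D_1(\max_iD_i)^{\dim V_1}$. These bounds do not use the sets $S_i$.
\item The \emph{AGM bound} of Atserias, Grohe, and Marx \cite{AGM}, see also \cite{FK}, is tight up to a constant when all $V_i$ are finite. Ngo, Porat, R\'e, and Rudra \cite{NPRR} gave an algorithm that matches it.
\item \emph{Joints theorems} count intersection points with a prescribed configuration of tangent spaces. They are known for lines \cite{GK,ZhangM,YZ}, for varieties with independent spanning tangent spaces \cite{TYZ}, and for flats that meet as coordinate subspaces do \cite{CY}. Zhang \cite{ZhangBL} proved an analytic inequality over $\mathbb R$ for general Brascamp--Lieb configurations, in which nearly degenerate intersections carry small weight.
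\end{enumerate}
Theorem~\ref{thm:BL} is a joints theorem for all Brascamp--Lieb configurations, over any $\K$, in which every point has weight one. To our knowledge both theorems are new. We do not improve the constants in the known special cases.

We state the root count in Section~\ref{sec:fp}. Its proof combines a filtration of polynomials by vanishing order (Section~\ref{sec:filt}) with a local reduction to grids (Section~\ref{sec:model}). The device of shifting vanishing orders so that each point receives a prescribed share of the conditions is due to Yu and Zhao \cite{YZ} and was developed in \cite{TYZ}. We study the base loci of this filtration and their limiting secants, and this lets us treat singular and tangential intersections. The homotopy method, over $\C$ and with separate preprocessing of each factor, is in Section~\ref{sec:hom}.

\section{Fiber products}\label{sec:fp}

\begin{definition}
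A \emph{coordinate model} for a format consists of sets $B_i\subseteq S_i$ with $|B_i|=c_i$ and real numbers $t_v\ge1$, $v\in B\coloneqq B_1\cup\dots\cup B_k$, such that
\[
\prod_{v\in B_i}t_v\le D_i,\qquad i=1,\dots,k.
\]
Its \emph{size} is $\prod_{v\in B}t_v$. We write $\beta_r$ for the largest size of a model with $|B|\ge n-r$, and set $\beta_r=0$ if there is none. We call $\beta\coloneqq\beta_0$ the \emph{fractional B\'ezout number} of the format.
\end{definition}

Taking logarithms and using linear programming duality gives
\[
\beta=\max_{B_1\cup\dots\cup B_k=[n]}\ \min\Bigl\{\prod\nolimits_iD_i^{x_i}: x_i\ge0,\ \sum\nolimits_{i:\,v\in B_i}x_i\ge1\text{ for all }v\in[n]\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Fix a format and $0\le r\le n$.
\begin{enumerate}[\upshape (i)]
\item For every instance, the components of the fiber product of dimension at most $r$ have total degree at most $C\beta_r$, where $C$ depends only on $n$ and $k$. In particular, the number of isolated points is at most $C\beta$; here one may take $C=(k+1)^{2n+1}(2^{n+1}n!)^n$.
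\item For some instance, this total degree is at least $2^{-n}\beta_r$.
\end{enumerate}
\end{theorem}

Part (ii) is immediate. Take an optimal model and sets $G_v\subseteq\K$ of size $\lfloor t_v\rfloor\ge t_v/2$, and let $V_i=\prod_{v\in B_i}G_v\times\K^{S_i\setminus B_i}$. The fiber product is then $\prod_{v\in B}G_v\times\K^{[n]\setminus B}$. Part (i) is proved in Section~\ref{sec:count}. We first look at some examples.

\begin{example}[Relational database]
If all $V_i$ are finite, then $B_i=S_i$ is forced and $\beta$ is the AGM bound.
\end{example}

\begin{example}[Algebraic geometry]
If $c_1+\dots+c_k=n$, the sets $B_i$ must partition $[n]$, and $\beta=D_1\cdots D_k$ whenever this is possible. For a mixed format, take three tables of size $M$ on the three pairs of coordinates in $\K^3$ and a space curve of degree $D\le M$. Then $\beta=M\sqrt D$. The AGM bound for the tables is $M^{3/2}$, and the product of the degrees is $M^3D$.
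\end{example}

\begin{example}[Multiparameter eigenvalue problem]
Let $H_i$ be a matrix, possibly rectangular, that is affine in the parameters indexed by $S_i$. Suppose that the set $V_i$ on which $H_i$ has a nonzero kernel has pure codimension $c_i$ and degree at most $D_i$. The eigenvalues of the system $H_i\boldsymbol{x}_i=0$, $i=1,\dots,k$, form the fiber product, so at most $C\beta$ of them are isolated, whatever the matrix sizes. For square matrices with $k=n$, $c_i=1$, and $S_i=[n]$, the number $\beta$ is the product of the degrees, as in the bound of \cite{RDYL}. The extremal grids occur in this class: form $H_i$ by stacking blocks $A_v-\lambda_vI$, $v\in B_i$, where the $A_v$ are diagonal with joint spectrum $\prod_{v\in B_i}G_v$.
\end{example}

We write $\dim_p$ for local dimension at $p$. We will use the \emph{dimension inequality}
\[
\dim_p(X\cap Y)\ge\dim_pX+\dim_pY-\dim_pW,
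\]
valid for subvarieties $X,Y\ni p$ of a variety $W$ that is smooth at $p$. A \emph{chain} from an irreducible $m$-dimensional variety $Y$ to $p$ is a sequence $Y=Y_0\supsetneq\dots\supsetneq Y_m=\{p\}$ of irreducible varieties.

\section{Vanishing filtrations}\label{sec:filt}

We begin with a weighted form of the B\'ezout inequality.

\begin{lemma}\label{lem:bez}
Let $P\subseteq\K^n$ be finite. Suppose that for each irreducible $Y\subseteq\K^n$ we are given a polynomial $f_Y$ of degree at most $d$ that does not vanish identically on $Y$. For $p\in Y$ and $m=\dim Y$, let $\omega_p(Y)$ be the minimum of $\prod_{j=0}^{m-1}\ord_pf_{Y_j}$ over the chains from $Y$ to $p$. Then
\[
\sum_{p\in P\cap Y}\mult_p(Y)\,\omega_p(Y)\le d^m\deg Y.
\]
\end{lemma}
\begin{proof}
This is clear for $m=0$. For $m>0$, let $\sum e_{Y'}Y'$ be the cycle cut on $Y$ by $f_Y$. Then
\[
\sum e_{Y'}\deg Y'\le d\deg Y,\qquad \sum e_{Y'}\mult_pY'\ge\ord_p(f_Y)\mult_pY;
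\]
see \cite[Corollary~12.4]{Fulton} for the second inequality. Also $\omega_p(Y)\le\ord_p(f_Y)\,\omega_p(Y')$ whenever $p\in Y'$. Hence $\mult_p(Y)\,\omega_p(Y)\le\sum_{Y'\ni p}e_{Y'}\mult_p(Y')\,\omega_p(Y')$. Sum over $p$ and use induction.
\end{proof}

\subsection{Balancing}

Let $Q\subseteq\K^s$ be a finite set with positive weights $\mu_q$ of sum one, and let $d$ be a large integer. Given $\alpha\in\mathbb R^Q$, a point $q\in Q$, and an integer $r\ge0$, define
\[
E_q(r)\coloneqq\{f:\deg f\le d,\ \ord_{q'}f+\alpha_{q'}\ge r+\alpha_q\text{ for all }q'\in Q\}.
\]
These spaces decrease with $r$ and are zero for $r>d$. Their elements vanish to order at least $r$ at $q$. Let $A_q(r)$ be the space of their Taylor forms of degree $r$ at $q$, and let $A_q=\bigoplus_rA_q(r)$.

Derivatives will mean Hasse derivatives. A derivative of order $j\le r$ maps $E_q(r)$ into $E_q(r-j)$. Thus $A_q$ is closed under differentiation.

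\begin{lemma}\label{lem:kkm}
There is an $\alpha$ with $\dim A_q\ge\mu_q\binom{d+s}{s}$ for every $q\in Q$.
\end{lemma}
\begin{proof}
Filter the polynomials of degree at most $d$ by their level $\min_q(\ord_qf+\alpha_q)$. The graded piece of level $\ell$ injects into the direct sum of the spaces $A_q(r)$ with $r+\alpha_q=\ell$. Hence $\sum_q\dim A_q\ge\binom{d+s}{s}$ for every $\alpha$.

For $\theta$ in the simplex of probability vectors on $Q$, put $\alpha=-(d+1)|Q|\theta$. Let $\Theta_q$ be the set of $\theta$ for which the desired inequality holds at $q$. Vanishing orders are integers, so a sufficiently small change of $\alpha$ can only shrink $E_q(r)$. Therefore $\Theta_q$ is closed. If $\theta_q=0$, then $\alpha_q-\alpha_{q'}\ge d+1$ for some $q'$, and so $A_q=0$. It follows that each $\theta$ lies in $\Theta_q$ for some $q$ in its support. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $\Theta_q$ have a common point.
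\end{proof}

Fix such an $\alpha$. Each $A_q$ is nonzero and closed under differentiation, so it contains the constants. For $0\ne\xi\in\K^s$ and real $a>0$, let
\[
\sigma_q(\xi)\coloneqq\max\{r:A_q(r)\text{ does not vanish at }\xi\},\qquad
F_q(a)\coloneqq\operatorname{span}\{\xi:\sigma_q(\xi)<a\}.
\]
Choose a basis $\xi_1,\dots,\xi_s$ greedily, with $\xi_j$ minimizing $\sigma_q$ outside the span of its predecessors, and put $\sigma_{q,j}=\sigma_q(\xi_j)$. Then $\dim F_q(a)=\#\{j:\sigma_{q,j}<a\}$.

\begin{lemma}\label{lem:box}
Let $\varepsilon>0$. If $d$ is large enough, then all $\sigma_{q,j}\ge1$ and
\[
\Delta_q\coloneqq\prod_{j=1}^s\frac d{\sigma_{q,j}}\le\frac{(1+\varepsilon)s!}{\mu_q}.
\]
\end{lemma}
\begin{proof}
Use coordinates $z_1,\dots,z_s$ dual to the basis. Suppose that a form in $A_q$ contains the monomial $z^\gamma$. Its derivative of order $\gamma_l$ in each $z_l$, $l\ne j$, is a form of degree $\gamma_j$ that is nonzero at $\xi_j$. Hence $\gamma_j\le\sigma_{q,j}$, and
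\[
\mu_qd^s/s!\le\dim A_q\le\prod\nolimits_j(\sigma_{q,j}+1).
\]
Since $\sigma_{q,j}\le d$, every $\sigma_{q,j}$ tends to infinity with $d$. The claim follows.
\end{proof}

\subsection{Base loci}

Assume from now on that $d$ is as in Lemma~\ref{lem:box}. Let $W_q(a)$ be the common zero set of $E_q(\lceil a\rceil)$; it contains $q$. For irreducible $Y\ni q$, let
\[
\rho_q(Y)\coloneqq\max\{r:E_q(r)\text{ does not vanish identically on }Y\}.
\]
Thus $Y\subseteq W_q(a)$ exactly when $\rho_q(Y)<a$. The forms in $A_q(r)$ with $r\ge a$ vanish on the tangent cone of $W_q(a)$ at $q$. Consequently
\begin{equation}\label{eq:cone}
\text{the tangent cone of $W_q(a)$ at $q$ lies in $F_q(a)$.}
\end{equation}
In particular, $\rho_q(Y)\ge1$ if $\dim Y>0$.

For each irreducible $Y$ there is a polynomial $f_Y$ of degree at most $d$, not vanishing identically on $Y$, with
\begin{equation}\label{eq:fY}
\ord_qf_Y\ge\rho_q(Y)\qquad\text{for all }q\in Q\cap Y.
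\end{equation}
To find it, take the point $q\in Q\cap Y$ that maximizes $\rho_q(Y)+\alpha_q$ and choose $f_Y$ in $E_q(\rho_q(Y))$. If $Q\cap Y$ is empty, take $f_Y=1$.

Now let $V\ni q$ have pure dimension $m$. For $1\le l\le m$, let $\rho_{q,l}$ be the least value of $\rho_q$ on an irreducible $l$-dimensional subvariety of $V$ through $q$. Then $\dim_q(V\cap W_q(a))=\#\{l:\rho_{q,l}<a\}$. Define the \emph{share} of $V$ at $q$ by
\[
b_q(V)\coloneqq\prod_{l=1}^m\frac{\rho_{q,l}}d.
\]
Lemma~\ref{lem:bez} and \eqref{eq:fY}, applied to each component of $V$, give
\begin{equation}\label{eq:share}
\sum_{q\in Q\cap V}b_q(V)\le\deg V.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:int}
\log\Delta_q=\int_0^d\dim F_q(a)\,\frac{da}a,\qquad
\log b_q(V)=-\int_0^d\dim_q\bigl(V\cap W_q(a)\bigr)\,\frac{da}a.
\end{equation}

The base locus $W_q(a)$ need not be smooth, so the dimension inequality is not available in it. The next lemma is a substitute. Its proof shows that limits of secants of $W_q(a)$ lie in $F_q(2a)$; such limits were used to study isolated intersections in \cite{ATW}.

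\begin{lemma}\label{lem:secant}
Let $\pi\colon\K^n\to\K^s$ be a coordinate projection with $\pi(p)=q\in Q$. Let $X_1,X_2\subseteq\pi^{-1}(W_q(a))$ be varieties such that $p$ is an isolated point of $X_1\cap X_2$. Then
\[
\dim_pX_1+\dim_pX_2\le\dim F_q(2a)+n-s.
\]
\end{lemma}
\begin{proof}
Let $G$ be a complement of $F_q(2a)$ in $\K^s$, regarded as a subspace of $\K^n$. Its codimension in $\K^n$ is the right side above. If the inequality fails, then by Krull's theorem the set $\{(y_1,y_2)\in X_1\times X_2:y_2-y_1\in G\}$ contains a curve through $(p,p)$. Parametrize a branch of it by formal power series $y_1(\tau),y_2(\tau)$. These are distinct because $p$ is isolated in $X_1\cap X_2$. So
\[
y_2(\tau)-y_1(\tau)=\tau^e\xi(\tau),\qquad e\ge1,\quad 0\ne\xi(0)\in G.
\]

Since $\xi(0)\notin F_q(2a)$, we have $r\coloneqq\sigma_q(\xi(0))\ge2a$. Choose $f\in E_q(r)$ such that $f(q+z\xi(0))$ vanishes to order exactly $r$ at $z=0$. The derivatives of $f$ of order at most $r-\lceil a\rceil$ vanish on $W_q(a)$. Thus $f$ vanishes to order at least $\nu\coloneqq r-\lceil a\rceil+1>r/2$ at both $\pi y_1(\tau)$ and $\pi y_2(\tau)$. Therefore the monic polynomial $z^\nu(z-\tau^e)^\nu$ divides $f(\pi y_1(\tau)+z\xi(\tau))$ in $\K[[\tau]][z]$. Setting $\tau=0$ gives $r\ge2\nu$, a contradiction.
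\end{proof}

\section{Transversal intersections}\label{sec:BL}

When the tangent spaces are known, they dictate the exponents in B\'ezout's inequality. The condition below is the dimension condition for the Brascamp--Lieb inequality \cite{BCCT}.

\begin{theorem}\label{thm:BL}
Let $V_1,\dots,V_k\subseteq\K^n$ be varieties, let $x_1,\dots,x_k\ge0$ have sum $|x|$, and let $P$ be a finite set. Suppose that for each $p\in P$ there are irreducible components $X_i(p)$ of $V_i$, containing $p$ and smooth there, such that
\begin{equation}\label{eq:BL}
\dim F\le\sum_{i=1}^kx_i\bigl(\dim F-\dim(F\cap\T_pX_i(p))\bigr)\qquad\text{for every subspace }F\subseteq\K^n.
\end{equation}
Then
\[
|P|\le(n!)^{|x|-1}\prod_{i=1}^k(\deg V_i)^{x_i}.
\]
\end{theorem}
\begin{proof}
Assume $N=|P|>0$; then \eqref{eq:BL} forces $|x|\ge1$. Apply Section~\ref{sec:filt} with $Q=P$ and $\mu_p=1/N$. By \eqref{eq:cone},
\[
\dim_p\bigl(X_i(p)\cap W_p(a)\bigr)\le\dim\bigl(\T_pX_i(p)\cap F_p(a)\bigr).
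\]
Put $F=F_p(a)$ in \eqref{eq:BL} and integrate. By \eqref{eq:int} we obtain $\Delta_p\le\prod_i\bigl(\Delta_p\,b_p(X_i(p))\bigr)^{x_i}$. Lemma~\ref{lem:box}, H\"older's inequality, and \eqref{eq:share} for each component now give
\[
N\bigl((1+\varepsilon)n!\,N\bigr)^{(1-|x|)/|x|}\le\sum_{p\in P}\prod_ib_p(X_i(p))^{x_i/|x|}\le\prod_i(\deg V_i)^{x_i/|x|}.
\]
Raise this to the power $|x|$ and let $\varepsilon\to0$.
\end{proof}

\begin{example}
If $k\ge2$ and $\K^n$ is the direct sum of the tangent spaces, then $x_i=1/(k-1)$ satisfies \eqref{eq:BL}. These are the exponents for joints of varieties in \cite{TYZ}. For a configuration that is not made of coordinate subspaces, take five general planes $\T_1,\dots,\T_5$ in $\K^5$. They satisfy $\sum_i\dim(F\cap\T_i)\le2\dim F$ for all $F$. So five surfaces of degree $D$ in $\K^5$ have $O(D^{5/3})$ common smooth points at which their tangent planes are in general position.
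\end{example}

\section{Coordinate models}\label{sec:model}

We return to an instance as in Definition~\ref{def:fp}. Put $s_i=|S_i|$, and write $\widetilde W=\pi_i^{-1}(W)$ for $W\subseteq\K^{S_i}$. The following proposition turns data at one isolated point into a coordinate model. One may think of $w_{il}$ as the cost of the $l$th equation of $V_i$, and of $W_{il}$ as the set cut out at that cost.

\begin{proposition}\label{prop:model}
Let $p$ be an isolated point of the fiber product and let $\Gamma\ge1$. For each $i$, suppose we are given numbers $1\le w_{i1}\le\dots\le w_{ic_i}$ with product at most $\Gamma D_i$ and varieties $W_{il}\subseteq\K^{S_i}$ through $\pi_i(p)$. Let $Z_0\supset\dots\supset Z_n$ be a chain from $\K^n$ to $p$, and let $0<\delta_1\le\dots\le\delta_n$. Assume that
\begin{enumerate}[\upshape (i)]
\item $\dim_{\pi_i(p)}W_{il}\le s_i-l$;
\item $\dim_p(R\cap\widetilde W_{il})\le c_i-l$ for each variety $R$ such that $p$ is an isolated point of $R\cap\widetilde V_i$;
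\item $Z_{j-1}\subseteq\widetilde W_{il}$ whenever $w_{il}<\delta_j$.
\end{enumerate}
Then $\delta_1\cdots\delta_n\le\Gamma^n\beta$.
\end{proposition}
\begin{proof}
\emph{Step 1: local equations.} We find polynomials $g_{il}$ on $\K^{S_i}$, vanishing on $V_i\cup W_{il}$, such that $p$ is an isolated common zero of all of them and
\begin{equation}\label{eq:reg}
\dim_{\pi_i(p)}\{g_{i1}=\dots=g_{il}=0\}\le s_i-l.
\end{equation}
We replace the $V_i$ by the zero sets of their new equations one at a time. When treating $V_i$, let $R\subseteq\K^n$ be the intersection of the other current constraints. Then $p$ is isolated in $R\cap\widetilde V_i$, so $\dim_pR\le c_i$. We choose $g_{i1},g_{i2},\dots$ successively so that \eqref{eq:reg} holds and
\[
\dim_p\bigl(R\cap\{g_{i1}=\dots=g_{il}=0\}\bigr)\le c_i-l.
\]
At step $l$, the polynomial $g_{il}$ has to be nonzero on finitely many irreducible varieties. Those in $R$ pass through $p$ and have dimension $c_i-l+1$; they lie neither in $\widetilde V_i$, by isolation, nor in $\widetilde W_{il}$, by (ii). Those in $\K^{S_i}$ pass through $\pi_i(p)$ and have dimension $s_i-l+1$; they lie neither in $V_i$ nor, by (i), in $W_{il}$. As $\K$ is infinite, a suitable $g_{il}$ exists in the ideal of $V_i\cup W_{il}$.

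\emph{Step 2: a greedy chain.} Give $g_{il}$ the weight $w_{il}$. List all these polynomials by nondecreasing weight, preserving the order of $l$ for each $i$. For real $u$, let $a(u)=\#\{j:\delta_j\le u\}$. By (iii), every polynomial of weight at most $u$ vanishes on $Z_{a(u)}$.

Let $Y_0=\K^n$. For $j=1,\dots,n$, let $h_j$ be the first polynomial in the list that does not vanish identically on $Y_{j-1}$, and let $u_j$ be its weight. It exists because $p$ is an isolated common zero. The $h_j$ occur in strictly increasing positions, so the $u_j$ are nondecreasing. By induction $Z_{a(u_j)}\subseteq Y_{j-1}\cap\{h_j=0\}$, and we let $Y_j$ be a component of this intersection containing $Z_{a(u_j)}$. Then $\dim Y_j=n-j$, so $a(u_j)\ge j$. That is,
\begin{equation}\label{eq:u}
u_j\ge\delta_j.
\end{equation}

\emph{Step 3: an ordering of the coordinates.} Let $i(j)$ be the index of the factor from which $h_j$ came. We choose $v_n,v_{n-1},\dots,v_1$ with $v_j\in S_{i(j)}$, so that the coordinates in $U_j=\{v_{j+1},\dots,v_n\}$ are algebraically independent on $Y_j$ for each $j$.

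Suppose $U_j$ has been chosen. It is independent on $Y_{j-1}$ as well. If all coordinates in $S_{i(j)}$ were algebraic over it on $Y_{j-1}$, then the nonzero function $h_j$ would satisfy a relation $\phi_0+\phi_1h_j+\dots+\phi_eh_j^e=0$ there, where the $\phi$'s are polynomials in the coordinates $U_j$ and $\phi_0\ne0$. Restricting to $Y_j$ would give $\phi_0=0$ on $Y_j$, which is impossible. So $v_j$ exists. In the end $U_0=[n]$. Set $t_{v_j}=u_j$.

\emph{Step 4: the sets $B_i$.} Fix $i$, and let $j(l)$ be the number of $h$'s that occur in the list no later than $g_{il}$. Then $g_{i1},\dots,g_{il}$ vanish on $Y_{j(l)}$. By \eqref{eq:reg}, $|S_i\cap U_{j(l)}|\le s_i-l$, and hence
\[
|S_i\cap\{v_1,\dots,v_{j(l)}\}|\ge l.
\]
For $l=1,\dots,c_i$ in turn, select an element of this set that has not been selected before. If $g_{il}=h_j$, select $v_j$; it is available because $j(l')<j$ for $l'<l$. The element $v$ selected at step $l$ has $t_v\le u_{j(l)}\le w_{il}$. So the selected elements form a set $B_i\subseteq S_i$ of size $c_i$ with $\prod_{v\in B_i}t_v\le\Gamma D_i$. These sets cover $[n]$, since $v_j\in B_{i(j)}$.

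Finally, replace each $t_v$ by $\max(1,t_v/\Gamma)$. The product over $B_i$ either falls by a factor of at least $\Gamma$ or becomes $1$, so we obtain a coordinate model. By \eqref{eq:u}, its size is at least $\Gamma^{-n}\delta_1\cdots\delta_n$.
\end{proof}

\section{Root count}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $P$ be the set of isolated points and assume $N=|P|>0$. Then the $S_i$ cover $[n]$. For each $i$, apply Section~\ref{sec:filt} in $\K^{S_i}$ to $Q=\pi_i(P)$, with $\mu_q=|P\cap\pi_i^{-1}(q)|/N$ and $\varepsilon=1$. Use the same $d$ for all $i$. We construct the data of Proposition~\ref{prop:model} at every $p\in P$ and then select $p$ by averaging.

\emph{The costs.} Fix $i$, put $q=\pi_i(p)$, and let
\[
e(a)\coloneqq\dim F_q(2a)-\dim_q\bigl(V_i\cap W_q(a)\bigr),\qquad 0<a\le d.
\]
This step function is left continuous, vanishes for small $a$, and is nonnegative by \eqref{eq:cone}. For $l=1,\dots,c_i$, set
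\[
a_l=\max\{a:e(a)\le c_i-l\},\qquad w_{il}=d/a_l,\qquad W_{il}=W_q(a_l).
\]
Condition (i) holds because
\[
\dim_qW_{il}\le\dim F_q(2a_l)\le e(a_l)+s_i-c_i\le s_i-l.
\]
Condition (ii) follows from Lemma~\ref{lem:secant} with $X_1=R\cap\widetilde W_{il}$ and $X_2=\widetilde V_i\cap\widetilde W_{il}$, which gives $\dim_pX_1\le e(a_l)$.

Since $e(a)\ge\#\{l:a>a_l\}$, integration as in \eqref{eq:int} yields
\[
\prod_lw_{il}\le\exp\int_0^de(a)\,\frac{da}a=2^{s_i}\Delta_q\,b_q(V_i).
\]
Put $\Gamma_0=2^{n+1}n!$. By Lemma~\ref{lem:box} and \eqref{eq:share},
\begin{equation}\label{eq:avg1}
\frac1N\sum_{p\in P}\prod_lw_{il}(p)\le2^{s_i}\sum_q\mu_q\Delta_q\,b_q(V_i)\le\Gamma_0D_i.
\end{equation}

\emph{The chains.} For irreducible $Y\subseteq\K^n$, let $f_Y$ be the product over $i$ of the polynomials that \eqref{eq:fY} provides for $\overline{\pi_i(Y)}$. It has degree at most $kd$ and does not vanish identically on $Y$. At $p\in P\cap Y$ its order is at least
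\[
\varrho_p(Y)\coloneqq\max_i\rho_{\pi_i(p)}\bigl(\overline{\pi_i(Y)}\bigr),
\]
where the $i$th term refers to the $i$th filtration. This number is positive if $\dim Y>0$, and it is monotone in $Y$. By Lemma~\ref{lem:bez}, we can choose for each $p$ a chain $Z_0\supset\dots\supset Z_n$ from $\K^n$ to $p$ so that the nondecreasing numbers $\delta_j(p)=d/\varrho_p(Z_{j-1})$ satisfy
\begin{equation}\label{eq:avg2}
\sum_{p\in P}\frac1{\delta_1(p)\cdots\delta_n(p)}\le k^n.
\end{equation}
If $w_{il}<\delta_j$, then $\varrho_p(Z_{j-1})<a_l$, so $\pi_i(Z_{j-1})\subseteq W_{il}$. This is condition (iii).

\emph{Averaging.} By \eqref{eq:avg1} and \eqref{eq:avg2}, some $p\in P$ satisfies
\[
\frac N{k^n\delta_1\cdots\delta_n}+\sum_{i=1}^k\frac{\prod_lw_{il}}{\Gamma_0D_i}\le k+1.
\]
Proposition~\ref{prop:model} applies at this point with $\Gamma=(k+1)\Gamma_0$. Therefore
\[
N\le(k+1)k^n\delta_1\cdots\delta_n\le(k+1)^{2n+1}\Gamma_0^n\beta.
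\]

\emph{Positive dimension.} Let $m\le r$. Add $m$ general hyperplanes as new factors, each with $S=[n]$ and $c=D=1$. The total degree of the $m$-dimensional components is at most the number of isolated points of the new fiber product. In a model for the new format, the coordinates assigned to the hyperplanes have $t_v=1$. So its fractional B\'ezout number is at most $\beta_r$. Summing over $m$ completes the proof.
\end{proof}

\section{Indexed homotopy method}\label{sec:hom}

In this section $\K=\C$. The polynomials used above depend on the unknown solutions, so a solver cannot use them. We replace them by a short list of polynomials, an \emph{index}, that depends on one factor only. The price is a polylogarithmic factor.

For a variety of degree at most $D$ in $\C^s$, the notation $A\lesssim B$ means $A\le C(1+\log D)^CB$ with $C$ depending only on $s$. Constants in $O(\cdot)$ also depend only on $s$.

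\subsection{Charts}

Let $h_I(T)$ be the dimension of the space of polynomials of degree at most $T$ modulo an ideal $I$, and write $h_X=h_{I(X)}$. If $X$ has pure dimension $m=s-c$, then by Chardin's bound \cite{Chardin},
\begin{equation}\label{eq:up}
h_X(T)\le\deg X\binom{T+m}m.
\end{equation}
Suppose also that $X$ is a union of components of the zero set of a family $\mathcal G$ of polynomials of degree at most $t$. Let $I$ be an intersection of primary ideals containing $\mathcal G$, one for each component of $X$. Then, with $\deg I$ counting multiplicities,
\begin{equation}\label{eq:low}
h_I(T)\ge\deg I\binom{T-ct+m}m\qquad\text{for }T\ge ct.
\end{equation}
This is a form of the bound of Chardin and Philippon \cite{CP}, and it may be seen as follows. Replace $\mathcal G$ by $c$ general linear combinations, and take general coordinates $(u,y)\in\C^m\times\C^c$. The algebra $\C(u)[y]/I$ has dimension $\deg I$ over $\C(u)$. It is a quotient of the product $\mathcal A$ of the local rings of the $c$ equations at some of their isolated zeros. The Bezoutian of the equations is a nondegenerate tensor in $\mathcal A\otimes\mathcal A$ \cite{SS}, so $\mathcal A$ is spanned by monomials in $y$ of degree at most $ct$. Choose $\deg I$ of these that are independent modulo $I$, and multiply them by the monomials in $u$ of degree at most $T-ct$.

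A \emph{chart} for a variety of pure codimension $c$ is a tuple $(f_1,\dots,f_c)$ of polynomials vanishing on it, ordered by degree, whose differentials are independent at a general point of each component. Results like the next one, for a single component, appear in \cite{CP,Walsh}.

\begin{lemma}\label{lem:chart}
Let $X\subseteq\C^s$ have pure codimension $c$ and degree $D$. Some union $X'$ of components of $X$ with $\deg X'\gtrsim D$ has a chart with $\prod_j\deg f_j\lesssim D$.
\end{lemma}
\begin{proof}
Applying the lemma repeatedly to the remaining components covers $X$ by $\lesssim1$ varieties with such charts. We use this consequence in an induction on $c$. The case $c=0$ is trivial, so let $c\ge1$.

Let $\Bs(T)$ be the zero set of $I(X)_{\le T}$, and put $b=2s$. For each component $\xi$ of $X$, consider the least $T\in\{1,b,b^2,\dots\}$ for which $\xi$ is a component of $\Bs(T)$. We have $T\le bD$, since $X$ is cut out as a set in degree $D$.

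Suppose $T\ge b^{c+1}$. Choose components $Y_j$ of $\Bs(T/b^j)$ with $\xi\subsetneq Y_1\subseteq\dots\subseteq Y_{c+1}$. Their codimensions are less than $c$, so $Y_j=Y_{j+1}$ for some $j$. Let $i<c$ be its codimension and put $t=T/b^{j+1}$. Let $Y$ be the union of all components of $\Bs(t)$ of codimension $i$ that lie in $\Bs(bt)$. Then $\xi\subseteq Y$ and $h_Y(bt)\le h_X(bt)$. By \eqref{eq:up} and \eqref{eq:low},
\[
T^{c-i}\deg Y=O(D).
\]
If $T<b^{c+1}$, the same bound holds with $Y=\C^s$ and $i=0$.

By the pigeonhole principle, a union $X_0$ of components with $\deg X_0\gtrsim D$ has the same $T$ and $Y$. Cut $Y$ by $c-1-i$ general elements of $I(X)_{\le T}$, keeping before each cut only the components that contain a component of $X_0$. Each cut is proper, because the components of $X_0$ are components of $\Bs(T)$. We obtain $Z\supseteq X_0$ of pure codimension $c-1$ with
\begin{equation}\label{eq:Z}
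T\deg Z=O(D).
\end{equation}

Next let $T'=4s^2T$, and let $I$ be the intersection of the primary components along $X_0$ of the ideal generated by $I(X_0)_{\le T'}$. Then $h_I(T')=h_{X_0}(T')$. Use \eqref{eq:up}, and \eqref{eq:low} with $\mathcal G=I(X)_{\le T}$. This gives
\[
\deg I\le(1-cT/T')^{-(s-c)}\deg X_0\le\tfrac43\deg X_0.
\]
Hence the components along which $I$ has multiplicity one form a variety $X_1$ of degree at least $\frac23\deg X_0$. At a general point of each of them, the differentials of $I(X_0)_{\le T'}$ span the conormal space.

By induction, $Z$ is covered by $\lesssim1$ varieties $Z'$ with charts $(f_1,\dots,f_{c-1})$ of degree product $\lesssim\deg Z$. For a component of $X_1$ in $Z'$, let $j\ge0$ be maximal such that $df_1,\dots,df_j$ are generically independent along it. Some union $X'$ of components with $\deg X'\gtrsim D$ has the same $Z'$ and $j$. Complete $f_1,\dots,f_j$ to a chart for $X'$ with $c-j$ general elements of $I(X_0)_{\le T'}$.

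If $j=c-1$, the degree product is $\lesssim T\deg Z\lesssim D$. If $j<c-1$, a general combination of the maximal minors of the Jacobian of $f_1,\dots,f_{j+1}$ vanishes on $X'$ but on no component of $Z'$. Thus $D\lesssim\deg X'\le s\deg f_{j+1}\deg Z$, and \eqref{eq:Z} gives $T\lesssim\deg f_{j+1}$. The degree product is then $\lesssim T\prod_{l\le c-1}\deg f_l\lesssim D$, as required.
\end{proof}

\subsection{Index of a variety}

For a tuple $f=(f_1,\dots,f_a)$ ordered by degree, write $W_j(f)=\{f_1=\dots=f_j=0\}$.

\begin{proposition}\label{prop:index}
Let $V\subseteq\C^s$ have pure codimension $c\ge1$ and degree at most $D$. There is a list of $\lesssim1$ tuples of polynomials such that every $q\in V$ is served by one of them, $f=(f_1,\dots,f_a)$, in the following sense:
\begin{enumerate}[\upshape (i)]
\item $f(q)=0$, the differentials $df_j(q)$ are independent, and $W_a(f)\subseteq V$ near $q$;
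\item the set $J=\{j:\dim_q(V\cap W_j(f))=\dim_q(V\cap W_{j-1}(f))\}$ has $c$ elements, and $\prod_{j\in J}\deg f_j\lesssim D$.
\end{enumerate}
\end{proposition}
\begin{proof}
We maintain a variety $E\subseteq V$ of degree $(2D)^{O(1)}$ that contains all points not yet served. Initially $E=V$. Let $X$ be its part of top dimension, of codimension $a$. Take $X'$ and $f$ from Lemma~\ref{lem:chart}. After shrinking $X'$ by a constant factor in degree, we may assume that $J$ is the same at general points of all its components. At such a point the local dimension of $V\cap W_j(f)$ falls from $s-c$ to $s-a$ in steps of $0$ or $1$. So $|J|=c$.

For each $j\notin J$, in increasing order, cut $V$ by a general linear combination of $f_1,\dots,f_j$. By induction, the local dimension along each component of $X'$ after this cut is at most that of $V\cap W_j(f)$: an irreducible variety through that component with larger dimension cannot lie in $V\cap W_j(f)$, and so it is cut properly. The components of $X'$ are thus components of the final intersection. B\'ezout's inequality gives
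\[
\prod_{j=1}^a\deg f_j\lesssim\deg X'\le D\prod_{j\notin J}\deg f_j,
\]
which is the bound in (ii).

The tuple $f$ serves all points of a component $\xi$ of $X'$, except possibly those where its Jacobian drops rank and those on a component of some $V\cap W_j(f)$ that does not contain $\xi$. By B\'ezout's inequality, the exceptions lie in a subvariety of smaller dimension and degree $(2D)^{O(1)}$. After $\lesssim1$ repetitions, all components of $X$ have been treated and $\dim E$ has fallen. There are at most $s$ such rounds.
\end{proof}

The \emph{index} of $V$ is the set of polynomials that occur in this list.

\subsection{The homotopy}

Given polynomials $h=(h_1,\dots,h_n)$, let $C_0(h)=\C^n$. Obtain $C_j(h)$ from $C_{j-1}(h)$ by discarding the components on which $h_j$ vanishes identically and intersecting the rest with $\{h_j=0\}$. Then $C_j(h)$ is empty or of pure dimension $n-j$, and its degree is at most $\deg h_1\cdots\deg h_j$.

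Regeneration \cite{HSW,HW} passes from a witness set of $C_{j-1}(h)$ to one of $C_j(h)$, with probability one, by tracking at most $2\deg h_j\deg C_{j-1}(h)$ paths. It moves one slicing hyperplane to $\deg h_j$ general positions and then deforms the product of their equations to $h_j$. Nonreduced components are tracked after deflation.

In the next theorem, $\lesssim$ refers to $D=\max_iD_i$, with constants depending on $n$ and $k$.

\begin{theorem}\label{thm:hom}
For each format there is a threshold $\Lambda\lesssim\beta$ with the following property. For any instance over $\C$, let $\mathcal F$ be the union of the indices of $V_1,\dots,V_k$. Then every isolated point of the fiber product lies in $C_n(h)$ for some $h\in\mathcal F^n$ with $\prod_j\deg h_j\le\Lambda$. Running regeneration on all such $h$ reaches every isolated point with probability one and tracks $\lesssim\beta$ paths in total.
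\end{theorem}
\begin{proof}
Let $p$ be isolated. For each $i$, take a tuple $f$ that serves $\pi_i(p)$, write $J=\{j_1<\dots<j_{c_i}\}$, and set
\[
W_{il}=W_{j_l}(f),\qquad w_{il}=\deg f_{j_l}.
\]
Then $\prod_lw_{il}\le\Gamma D_i$ for some $\Gamma\lesssim1$ that depends only on the format. At $\pi_i(p)$, the variety $W_{il}$ is smooth of dimension $s_i-j_l\le s_i-l$, and $V_i\cap W_{il}$ has dimension $s_i-c_i-(j_l-l)$, that is, codimension $c_i-l$ in $W_{il}$. So condition (i) of Proposition~\ref{prop:model} holds, and condition (ii) follows from the dimension inequality in $\widetilde W_{il}$.

By Proposition~\ref{prop:index}(i), $p$ is an isolated common zero of the $k$ chosen tuples. Start with $Z_0=\C^n$. Let $h_j$ be a member of these tuples of least degree that does not vanish identically on $Z_{j-1}$, and let $Z_j$ be a component of $Z_{j-1}\cap\{h_j=0\}$ through $p$. The numbers $\delta_j=\deg h_j$ are nondecreasing, and condition (iii) holds by minimality. Hence $\prod_j\deg h_j\le\Lambda\coloneqq\Gamma^n\beta$. By induction $Z_j$ is a component of $C_j(h)$, so $p\in C_n(h)$.

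There are $|\mathcal F|^n\lesssim1$ tuples, and each one that is run requires at most $2n\Lambda$ paths.
\end{proof}

Discarding the endpoints that fail the equations of some $V_i$ leaves a finite subset of the fiber product that contains all its isolated points. It may also contain points on components of positive dimension. By Theorem~\ref{thm:main}(ii), a method that produces at most one point per path needs at least $2^{-n}\beta$ paths on some instance of the format.

\section{Conclusions}

For fixed $n$ and $k$, the number $\beta$ plays for an arbitrary fiber product the role that the product of the degrees plays for a square MEP: (i) up to a constant it bounds the number of isolated solutions, however singular; (ii) up to a constant it is attained; (iii) over $\C$ and up to a polylogarithmic factor, it is a sufficient number of homotopy paths once the factors are indexed.

Two limitations remain. Our constants grow quickly with $n$, so the results are informative when the degrees are large compared with the number of parameters. Also, Theorem~\ref{thm:hom} counts paths only. It does not bound the work along a path or the cost of building an index, which may exceed $\beta$, although the same index serves every fiber product in which its variety occurs.

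\end{document}
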